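\documentclass[authoryear,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Hst}{\mathrm{Hst}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\begin{frontmatter}

\title{Instantaneous Reaction-Time in Conditional Simple Temporal Networks:\\
A Short Proof of the Singly-Exponential Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Conditional Simple Temporal Network (CSTN) is $\pi$-dynamically-consistent ($\pi$-DC) if its constraints can be met by a planner who reacts to observations instantaneously, but takes simultaneous observations one after another. Cairo, Comin and Rizzi proved that, for integer weights, this can be decided, and a strategy found, in (pseudo) singly-exponential time. Their proof is a chain of reductions ending in Mean-Payoff Games. We give a short proof that uses only the definitions. The execution times of the admissible strategies are characterized by the temporal constraints together with one family of monotone inequalities, in which the order of the observations does not appear. It then suffices to start all times at zero and repair violated inequalities one by one. For a CSTN with time-points $V$, constraints $A$, scenarios $\Sigma_P$ and integer weights of absolute value at most $W\geq 1$, this takes $O\big((|\Sigma_P|^3|A||V|^2+|\Sigma_P|^4|V|^3)W\big)$ time, which also sharpens the original bound.
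\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sect:introduction}

In temporal planning, a \emph{Simple Temporal Network} describes a set of events, called time-points, together with bounds on the differences between their execution times \citep{DMP91}. A \emph{Conditional Simple Temporal Network (CSTN)} adds propositional letters, whose truth values determine which time-points and constraints are in force \citep{TVP03,HPC12}. The planner learns the value of a letter by executing its observation time-point. The network is \emph{dynamically-consistent (DC)} if the planner can always satisfy the constraints in force while acting only on what has been observed so far.

The exact meaning of ``so far'' depends on the reaction-time. \citet{CR15} treated a fixed delay $\varepsilon>0$, under the name $\varepsilon$-DC. \citet{CCR16} showed that putting $\varepsilon=0$ lets simultaneous observations depend on each other in a circle. They excluded this by making an order of the observations part of the strategy, and called the resulting notion $\pi$-DC. Their main result (Theorem~5 of the extended version) is that $\pi$-DC can be decided, and a strategy returned when there is one, in time
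\begin{equation}\label{eq:old}
O\Big(|\Sigma_P|^{3}|A|^2|V|^2+|\Sigma_P|^4|A||V|^3|P|+|\Sigma_P|^5|V|^4|P|\Big)W.
\end{equation}
Here $V$, $A$ and $P$ are the sets of time-points, constraints and letters, $|\Sigma_P|=2^{|P|}$, and the weights are integers of absolute value at most $W$.

\subsection{Contribution}

We prove this theorem from the definitions, in two steps.
\begin{enumerate}
\item We eliminate the order of the observations. A table of execution times comes from a viable and $\pi$-dynamic strategy exactly when it satisfies the temporal constraints and one family of min-max inequalities (Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}). A suitable order can be read off the table greedily.
\item We solve the inequalities by starting from zero and raising any entry that is too small, up to an elementary bound (Lemma~\ref{lem:horizon}). Even a naive implementation improves on~\eqref{eq:old} (Theorem~\ref{thm:main}).
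\end{enumerate}
The model is not restricted: time-points may carry labels, and strategies may use real execution times.

\subsection{Motivations and Related Works}

The proof of \citet{CCR16} has several layers. Permutation-scenario trees and an encoding into Hyper Temporal Networks show that integer times suffice. Scaling and relaxing the weights then reduces $\pi$-DC to $1$-DC, and a shifting and rounding argument recovers the strategy. Finally, $1$-DC is decided by the algorithm of \citet{CR15}, which passes through Hyper Temporal Networks \citep{CPR15} to value iteration for Mean-Payoff Games \citep{BCDGR11}. Of all this we keep only the idea of value iteration, and we prove the little that we need about it.

The closest earlier simplification is due to \citet{HP18}, who decide $\pi$-DC with three constraint-propagation rules; see \citet{HP20} for a faster successor. This approach goes back to \citet{HPC15}. It extends labels with a third kind of literal, meaning ``not yet observed'', gives a semantics to constraints with such labels, and proves each rule sound. Completeness rests on a spreading lemma for the derived lower bounds, and on a proof that an earliest-first strategy is dynamic and viable. Our algorithm also pushes up lower bounds, and the greedy order in Lemma~\ref{lem:sufficient} is a counterpart of the earliest-first strategy. The saving comes from taking the execution times themselves as the unknowns. No extended labels, derivation rules or spreading lemma are needed, and the output satisfies the temporal constraints because the algorithm does not accept until it does. Nor do we need the translation of \citet{CHPR17}, which removes labels from time-points. We make no claim about speed relative to the propagation algorithms.

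Our inequalities are modelled on the $H_\varepsilon$-constraints of \citet{CR15}. Those compare two scenarios at a time, whereas ours compare all the completions of a partial scenario. This extends to every partial scenario the remark of \citet{CCR16} that one observation must come first in all scenarios, and it resembles the notion of a sequentiality index \citep{KP93}. The second step is standard: small solutions and repeated repair are used for max-atom systems by \citet{BNR08} and for energy games by \citet{BCDGR11}. What we contribute is the characterization in the first step and the proof that results from it.

\section{Background}\label{sect:background}

The definitions below are those of \citet{CCR16}, in lighter notation.

\subsection{Conditional Simple Temporal Networks}

Let $P$ be a finite set of propositional letters. A \emph{label} is a conjunction of literals over $P$, possibly empty. A \emph{scenario} is a map $s:P\to\{0,1\}$, and $\Sigma_P$ is the set of scenarios. We write $s\models\ell$ if $s$ satisfies the label $\ell$. A \emph{partial scenario} $h$ assigns truth values to a subset $\dom h$ of $P$, and $h\subseteq s$ means that $s$ extends $h$.

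\begin{Def}[CSTN]
A \emph{CSTN} is a tuple $\Gamma=(V,A,L,\Ord,\Ord V,P)$. Here $V$ is a finite set of \emph{time-points}, $L$ gives each time-point a label, and $\Ord:p\mapsto\Ord_p$ is a bijection from $P$ onto the set $\Ord V\subseteq V$ of \emph{observations}. The finite set $A$ consists of \emph{constraints} $(v-u\leq w,\ell)$, with $u,v\in V$, $w\in\mathbf{Z}$ and $\ell$ a satisfiable label. The following are required.
\begin{itemize}
\item[(WD1)] If $(v-u\leq w,\ell)\in A$, then $\ell$ implies $L(u)$ and $L(v)$.
\item[(WD2)] If $p$ occurs in $L(u)$, then $L(u)$ implies $L(\Ord_p)$, and $(\Ord_p-u\leq-\epsilon,L(u))\in A$ for some $\epsilon\geq0$.
\end{itemize}
The set of time-points to be executed in scenario $s$ is $V^+_s\triangleq\{v\in V\mid s\models L(v)\}$.
\end{Def}

This covers both versions of (WD2) in \citet{CCR16}, the strict one ($\epsilon>0$) and the relaxed one ($\epsilon=0$). Their further assumption (WD3) will not be needed. We let $W$ be the largest absolute value of a weight, or $1$ if no weight is nonzero. As usual, arithmetic operations and table look-ups have unit cost.

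\subsection{$\pi$-Dynamic-Consistency}

\begin{Def}[Table, $\pi$-Execution-Strategy]
A \emph{table} is a map $t:\Sigma_P\times V\to\mathbf{R}\cup\{\infty\}$ such that $t(s,v)$ is finite exactly when $v\in V^+_s$. A \emph{$\pi$-execution-strategy ($\pi$-ES)} is a pair $(t,\pi)$, where $t$ is a table and, for each $s$, the \emph{positions} $\pi(s,\cdot)$ number the observations in $V^+_s$ as $1,2,\ldots$ in some order of non-decreasing time $t(s,\cdot)$. For $v\in V^+_s\setminus\Ord V$ we put $\pi(s,v)\triangleq|P|+1$.
\end{Def}

\begin{Def}[History]
For $v\in V^+_s$, the \emph{history} $\Hst(s,v)$ is the restriction of $s$ to the letters $p$ such that $\Ord_p\in V^+_s$, $t(s,\Ord_p)\leq t(s,v)$ and $\pi(s,\Ord_p)<\pi(s,v)$.
\end{Def}

\begin{Def}[$\pi$-Dynamic-Consistency]\label{def:pidc}
A $\pi$-ES is \emph{viable} if, in every scenario $s$:
\begin{itemize}
\item[(i)] $t(s,v)-t(s,u)\leq w$ whenever $(v-u\leq w,\ell)\in A$ and $s\models\ell$;
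\item[(ii)] $\pi(s,\Ord_p)<\pi(s,\Ord_q)$ whenever $\Ord_q\in V^+_s$ and $p$ occurs in $L(\Ord_q)$.
\end{itemize}
It is \emph{$\pi$-dynamic} if, for all $s,s'\in\Sigma_P$ and $v\in V^+_s\cap V^+_{s'}$,
\[
\Hst(s,v)\subseteq s'\quad\Longrightarrow\quad t(s',v)=t(s,v)\ \text{ and }\ \pi(s',v)=\pi(s,v).
\]
The CSTN $\Gamma$ is \emph{$\pi$-DC} if it has a viable and $\pi$-dynamic $\pi$-ES.
\end{Def}

Under the strict version of (WD2), condition (ii) follows from (i). Under the relaxed version, it is the ordering requirement that \citet[Remark~3]{CCR16} include in that assumption.

\begin{Rem}\label{rem:labels}
Let $(t,\pi)$ be viable and $v\in V^+_s$. By (WD2), (i) and (ii), the history $\Hst(s,v)$ assigns every letter of $L(v)$. Hence $v\in V^+_{s'}$ for every scenario $s'\supseteq\Hst(s,v)$.
\end{Rem}

\section{$\pi$-DC as a System of Monotone Inequalities}\label{sect:main}

Suppose that the planner is told a partial scenario $h$. Until some letter outside $h$ is observed, the completions of $h$ cannot be told apart, so they must be scheduled alike. The next definition expresses this in terms of times alone.

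\begin{Def}[The System $\mathcal{I}(\Gamma)$]
For a table $t$, a partial scenario $h$ and $v\in V$, let
\[
T(h,v)\triangleq\max_{s\in\Sigma_P,\ s\supseteq h}t(s,v),
\qquad
m(h)\triangleq\min_{p\in P\setminus\dom h}T(h,\Ord_p),
\]
where $\min\emptyset=\infty$. A \emph{solution} of $\mathcal{I}(\Gamma)$ is a table $t$ such that
\begin{align}
t(s,u)&\geq t(s,v)-w &&\text{for all }(v-u\leq w,\ell)\in A\text{ and }s\models\ell,\tag{C}\label{eq:C}\\
t(s,v)&\geq\min\{T(h,v),\,m(h)\} &&\text{for all }s\in\Sigma_P,\ h\subseteq s\text{ and }v\in V.\tag{D}\label{eq:D}
\end{align}
\end{Def}

Thus $m(h)$ is the earliest time by which one and the same new letter has been observed in all completions of $h$. Inequality~\eqref{eq:D} says that a time-point executed before $m(h)$ in one completion is executed no later in the others.

\begin{Ex}
The circular strategy of \citet[Example~5]{CCR16} executes $\Ord_a$, $\Ord_b$ and $\Ord_c$ at time $1$ when $b\wedge\neg c$, $a\wedge c$ and $\neg a\wedge\neg b$ hold, respectively, and at time $0$ otherwise. It passes the pairwise tests of $0$-DC. But each observation is late in some scenario, so $m(\emptyset)=1$, and every observation executed at time $0$ violates~\eqref{eq:D} with $h=\emptyset$.
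\end{Ex}

\subsection{Eliminating and Recovering the Order}

The next two lemmas show that $\Gamma$ is $\pi$-DC if and only if $\mathcal{I}(\Gamma)$ has a solution.

\begin{Lem}\label{lem:necessary}
If $(t,\pi)$ is a viable and $\pi$-dynamic $\pi$-ES, then $t$ is a solution of $\mathcal{I}(\Gamma)$.
\end{Lem}
\begin{proof}
Inequality~\eqref{eq:C} is condition (i). For~\eqref{eq:D}, fix $h\subseteq s$ and $v$. We may assume $v\in V^+_s$, since otherwise $t(s,v)=\infty$. Among $v$ and the observations $\Ord_p\in V^+_s$ with $p\notin\dom h$, choose $u$ with $\big(t(s,u),\pi(s,u)\big)$ lexicographically least. An observation that contributes to $\Hst(s,u)$ has a smaller pair, so $\Hst(s,u)\subseteq h$. By Remark~\ref{rem:labels} and $\pi$-dynamicity, $t(s',u)=t(s,u)$ for all $s'\supseteq h$. Therefore
\[
t(s,v)\geq t(s,u)=T(h,u)\geq\min\{T(h,v),m(h)\}.\qedhere
\]
\end{proof}

\begin{Lem}\label{lem:sufficient}
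If $t$ is a solution of $\mathcal{I}(\Gamma)$, then there is $\pi$ such that $(t,\pi)$ is a viable and $\pi$-dynamic $\pi$-ES.
\end{Lem}
\begin{proof}
For each $h$ with $m(h)<\infty$, fix a letter $p(h)\notin\dom h$ attaining the minimum in $m(h)$. For all $h\subseteq s$,
\begin{equation}\label{eq:next}
t(s,\Ord_q)\geq m(h)\ \text{ for every }q\notin\dom h,\qquad\text{with equality if }q=p(h).
\end{equation}
Indeed, the inequality is~\eqref{eq:D}, because $T(h,\Ord_q)\geq m(h)$; and $t(s,\Ord_{p(h)})\leq T(h,\Ord_{p(h)})=m(h)$.

\emph{The order.} Given $s$, start from $h_0=\emptyset$. As long as $m(h_i)<\infty$, give position $i+1$ to $\Ord_{p(h_i)}$, and obtain $h_{i+1}$ by adding to $h_i$ the value of $p(h_i)$ in $s$. This stops at some $k\leq|P|$ with $m(h_k)=\infty$. By~\eqref{eq:next}, the numbered observations have the finite times $m(h_0)\leq\cdots\leq m(h_{k-1})$, and all other observations have time $\infty$. So $(t,\pi)$ is a $\pi$-ES.

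\emph{It is viable.} Condition (i) is~\eqref{eq:C}. For $i<k$, the value $T(h_i,\Ord_{p(h_i)})$ is finite, so every scenario extending $h_i$ satisfies $L(\Ord_{p(h_i)})$. Hence all letters of this label lie in $\dom h_i$, which gives (ii).

\emph{It is $\pi$-dynamic.} Let $v\in V^+_s$. If $v=\Ord_{p(h_i)}$, then $\Hst(s,v)=h_i$. Every scenario $s'\supseteq h_i$ produces the same $h_0,\ldots,h_i$ as $s$, so in $s'$ too, $v$ has position $i+1$ and time $m(h_i)$.

If $v$ is not an observation, its position is always $|P|+1$, and $\Hst(s,v)=h_i$ for the least $i$ with $t(s,v)<m(h_i)$. By~\eqref{eq:D} we have $\min\{T(h_i,v),m(h_i)\}\leq t(s,v)<m(h_i)$, so this minimum is $T(h_i,v)$. For every $s'\supseteq h_i$, inequality~\eqref{eq:D} now gives $t(s',v)\geq T(h_i,v)$, and equality holds by the definition of $T$. Thus $v$ has the same time in all these scenarios, $s$ included.
\end{proof}

\subsection{A Singly-Exponential Time Algorithm}

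We can now state the main result.

\begin{Thm}\label{thm:main}
Given a CSTN $\Gamma=(V,A,L,\Ord,\Ord V,P)$ with integer weights of absolute value at most $W\geq1$, Algorithm~\ref{algo:check} decides whether $\Gamma$ is $\pi$-DC in time
\[
O\Big(\big(|\Sigma_P|^3|A||V|^2+|\Sigma_P|^4|V|^3\big)W\Big).
\]
If $\Gamma$ is $\pi$-DC, the algorithm also returns a viable and $\pi$-dynamic $\pi$-ES.
\end{Thm}

Let $N\triangleq|\Sigma_P||V|$ be the number of entries in a table. The last lemma tells the algorithm when to give up.

\begin{Lem}\label{lem:horizon}
If $\mathcal{I}(\Gamma)$ has a solution, then it has one whose finite entries lie in $[0,NW]$.
\end{Lem}
\begin{proof}
Let $a_1<\cdots<a_r$ be the distinct finite entries of a solution $t$, so that $r\leq N$. Shorten every gap to at most $W$:
\[
f(a_1)\triangleq0,\qquad f(a_{j+1})\triangleq f(a_j)+\min\{a_{j+1}-a_j,\,W\},\qquad f(\infty)\triangleq\infty.
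\]
The finite entries of the table $f\circ t$ lie in $[0,NW]$. Since $f$ is increasing, it commutes with $\min$ and $\max$, so $f\circ t$ satisfies~\eqref{eq:D}. An inequality~\eqref{eq:C} reads $b-a\leq w$ for two entries $a,b$ of $t$, both finite by (WD1). If $b\geq a$, then $f(b)-f(a)\leq b-a\leq w$. If $b<a$, then either no gap between them was shortened and their difference is unchanged, or $f(b)-f(a)\leq-W\leq w$.
\end{proof}

\begin{algorithm}[htb]
\caption{Checking $\pi$-DC by repairing violated inequalities.}\label{algo:check}
\KwIn{a CSTN $\Gamma=(V,A,L,\Ord,\Ord V,P)$.}
$t(s,v)\leftarrow0$ if $v\in V^+_s$, and $t(s,v)\leftarrow\infty$ otherwise\;
\While{$t$ violates some inequality of $\mathcal{I}(\Gamma)$}{
  pick one, and let $\rho$ be the current value of its right-hand side\;
  \lIf{$\rho>NW$}{\Return{\texttt{NO}}}
  raise the entry on its left-hand side to $\rho$\;
}
\Return{\texttt{YES} and $(t,\pi)$, with $\pi$ built as in Lemma~\ref{lem:sufficient}}\;
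\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Throughout the run, $t$ is a table. If the algorithm answers \texttt{YES}, then $t$ is a solution, and the output is correct by Lemma~\ref{lem:sufficient}. Conversely, let $\Gamma$ be $\pi$-DC. By Lemmas~\ref{lem:necessary} and~\ref{lem:horizon}, there is a solution $t^*$ with finite entries in $[0,NW]$. Initially $t\leq t^*$ entrywise. All right-hand sides are non-decreasing functions of the table. So, as long as $t\leq t^*$, the value $\rho$ is at most the entry of $t^*$ on the left of the chosen inequality. That entry is finite, because an inequality with left-hand side $\infty$ is never violated. Hence $\rho\leq NW$, and the update preserves $t\leq t^*$. The algorithm therefore never answers \texttt{NO}.

\emph{Complexity.} The finite entries of $t$ remain integers in $[0,NW]$, and each update raises one of them, so there are at most $N^2W$ updates. There are $|\Sigma_P|\cdot2^{|P|}=|\Sigma_P|^2$ pairs $h\subseteq s$, and $|P|\leq|V|$. So a pass that recomputes all $T(h,v)$ and $m(h)$ and tests every inequality takes $O(|\Sigma_P||A|+|\Sigma_P|^2|V|)$ time. Listing the inequalities beforehand costs at most as much as $O(|V|)$ passes, and building $\pi$ costs at most as much as one. The total is
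\[
O\big(N^2W\cdot(|\Sigma_P||A|+|\Sigma_P|^2|V|)\big)
=O\Big(\big(|\Sigma_P|^3|A||V|^2+|\Sigma_P|^4|V|^3\big)W\Big).\qedhere
\]
\end{proof}

\begin{Rem}
For $P\neq\emptyset$, the two terms of this bound are at most the first and the third term of~\eqref{eq:old}, respectively. For $P=\emptyset$, the inequalities~\eqref{eq:D} read $t(s,v)\geq t(s,v)$ and can be skipped, which removes the second term. So Theorem~5 of \citet{CCR16} follows in both cases.
\end{Rem}

\section{Conclusion}\label{sect:conclusion}

The order of simultaneous observations is part of the definition of $\pi$-DC, but an algorithm need not search for it or simulate it by small delays. The inequalities~\eqref{eq:D} capture its effect on the execution times, and it can be recovered greedily afterwards. Since these inequalities are monotone, a single repair loop decides $\pi$-DC for CSTNs with integer weights and returns a strategy. This proves the theorem of \citet{CCR16}, with the last term of its time bound reduced by a factor $|\Sigma_P||V||P|$.

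\end{document}
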